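# Learning Mixtures of Product Distributions in Quasi-Polynomial Time by Pruning Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ product distributions on $[b]^n$, or latent class model, is one of the basic latent variable models. Without assumptions on the components, known learning algorithms take time $n^{\mathrm{poly}(k)}$ even at constant accuracy, whereas the known barrier is $n^{\Omega(\log k)}$. We close this gap. Given samples from an arbitrary distribution, our algorithm runs in time $(nb)^{O(\log(k/\varepsilon))}$ and returns a density within Hellinger distance $2\,\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}$ is the distance to the best $k$-component mixture. We then convert this density into a mixture of $\lceil k/\varepsilon^2\rceil$ product distributions with error $O(\mathrm{OPT}+\varepsilon)$, in time $(nb)^{O(\varepsilon^{-2}\log^2(k/\varepsilon))}$. The conversion is framed in terms of expert pruning. The change in a router's $l_2$ norm certifies that an expert is nearly a product distribution, and the norm itself bounds how many experts must be kept.

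## 1 Introduction

A latent class model describes $n$ discrete attributes that become independent once a hidden class is known. Learning such a model in statistical distance is a classical problem (Kearns et al., 1994; Freund & Mansour, 1999). Polynomially many samples suffice, so the difficulty is computational.

For binary attributes, Feldman et al. (2008) gave an algorithm with running time $(n/\varepsilon)^{O(k^3)}$. Chen & Moitra (2019) lowered the exponent to $O(k^2)$. The problem contains the learning of decision trees and sparse parities, so statistical-query algorithms need $n^{\Omega(\log k)}$ resources. Chen & Moitra also proved an $n^{\Omega(\sqrt k)}$ statistical-query bound, but only for accuracy exponentially small in $\sqrt k$. At constant or inverse-polynomial accuracy, the two exponents are exponentially far apart. This leaves the following question:

> *Can mixtures of $k$ arbitrary product distributions be learned in time $n^{\mathrm{polylog}\,k}$, and can the hypothesis itself be a small mixture of products?*

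We answer both parts affirmatively, even when the data do not follow the model.

Our framing follows the work of Chowdhury et al. (2024) on pruning a mixture-of-experts (MoE). They show that the change in a router's $l_2$ norm separates two kinds of experts, and that fine-tuning after pruning lets very few experts suffice. We treat mixture components as experts and likelihood ratios as routers. Their theorems concern linear routers on orthonormal tokens, so we borrow the terminology and prove what we need from scratch. Our contributions are as follows.

**1. Agnostic density estimation with the optimal exponent.** We reach error $2\,\mathrm{OPT}+\varepsilon$ in time $(nb)^{O(\log(k/\varepsilon))}$, with no separation, rank, balance or minimum-weight condition. For binary attributes and $\varepsilon\ge 1/\mathrm{poly}(k)$, this matches the statistical-query barrier. We know of no earlier algorithm with exponent $o(k)$, even for $\mathrm{OPT}=0$ and constant $\varepsilon$.

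**2. Nearly proper learning.** For every fixed $\varepsilon$, we output a mixture of $O(k)$ product distributions with error $O(\mathrm{OPT}+\varepsilon)$ in time $(nb)^{O(\log^2(2k))}$.

## 2 Related Works

**Mixtures of product distributions.** Faster algorithms are known under further assumptions. Jain & Oh (2014) need rank and incoherence conditions. Gordon et al. (2024) identify separated components at a cost exponential in $k$. Chen & Moitra (2019) obtain time $O_k(1)\,n^{O(\log k)}\mathrm{poly}(1/\varepsilon)$ for mixtures of subcubes, where every coordinate mean is $0$, $1/2$ or $1$. Under corruptions, Diakonikolas et al. (2016) handle one product distribution or two balanced ones.

**Pruning and sparsifying mixtures.** Chowdhury et al. (2024) rank the experts of a given classifier by router norm change. Li & Barron (1999) sparsify a density mixture through a second-moment quantity that is at most $k$ for $k$ components. Our router norm is a bounded version of that quantity. Bhaskara et al. (2015) select $O(k/\varepsilon^3)$ components from a dictionary that can be searched. Here a fine dictionary of product distributions would have size exponential in $n$.

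**Convex density models.** Positive semidefinite (PSD) density models are studied by Rudi & Ciliberto (2021) and have recently been applied to Gaussian mixtures (arXiv:2612.38154). Robustness of maximum likelihood over convex models is discussed by Baraud & Birgé (2018). Gatmiry et al. (2024) alternate between coarse centers and accurate estimates for Gaussian mixtures. Bakshi et al. (2025) build covers of quantum product states one coordinate at a time, using low-degree expansions. Our first stage draws on these ideas.

**Rounding by conditioning.** Our second stage follows the conditioning arguments of Brandão & Harrow (2013) and Barak et al. (2014), with router norm in place of entropy. It also uses the product test of Harrow & Montanaro (2013).

## 3 Method

### 3.1 Experts and Routers

Let $\Omega=[b]^n$ with $b\ge2$. For nonnegative functions $u,v$, define the Hellinger distance and the affinity by
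$$H(u,v)=\|\sqrt u-\sqrt v\|_2,\qquad A(u,v)=\sum_x\sqrt{u(x)v(x)}.$$
For distributions, $H^2=2-2A$, and total variation distance is at most $H$. Given $k$ and $\varepsilon\in(0,1/2]$, set
$$\tau=\frac{\varepsilon^2}{32k},\quad \delta=\frac{\tau^2}{16},\quad \theta=\frac{\delta^4}{2},\quad D=\Big\lceil\log_2\frac{2}{\theta\delta^2}\Big\rceil,\quad \ell=\Big\lceil\frac{\ln(100kn)}{\theta}\Big\rceil,$$
$$M=\lceil k/\varepsilon^2\rceil,\qquad m=1+\lceil\varepsilon^{-2}\ln M\rceil .$$

**Product experts.** An *expert* is a distribution $f$. Each $x$ in its support defines a product distribution
$$c_x[f]=\bigotimes_j f(\,\cdot\mid x_1,\dots,x_{j-1}),$$
whose $j$-th factor is the conditional law of coordinate $j$.

**Neighborhoods.** For a product distribution $c=\bigotimes_j c_j$, extend each $\sqrt{c_j}$ to an orthonormal basis $e_{j,0}=\sqrt{c_j},e_{j,1},\dots,e_{j,b-1}$ of $\mathbb R^b$. Let $V(c)$ be the span of the vectors $\bigotimes_j e_{j,\alpha_j}$ with at most $D$ nonzero indices $\alpha_j$. There are at most $(nb)^D$ such vectors.

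For a subspace $V$ of functions, let $\mathcal C(V)$ be the convex hull of the distributions $\psi^2$, over unit vectors $\psi\in V$.

**Routers.** Fix a positive density $\sigma$. When an expert $f$ is placed next to $\sigma$ with relative weight $1/a$, its gating value is
$$G_a(x)=\frac{f(x)}{f(x)+a\sigma(x)}.$$
The router's squared $l_2$ norm at scale $a$, and its total over scales, are
$$N_a(f)=\sum_x(f+a\sigma)\,G_a^2=\sum_x\frac{f^2}{f+a\sigma},\qquad R(f)=\int_{1/M}^{M}N_a(f)\,\frac{da}{a}.$$
Both are convex in $f$, with $0\le N_a\le1$ and $0\le R\le2\ln M$.

### 3.2 Stage 1: Pruning and Post-Pruning Fine-Tuning

Let $p$ be the data distribution. Start with a list containing the empty product. For $j=1,\dots,n$:

1. **Extend.** Append a uniform factor to each listed expert. Let $V_j$ be spanned by their neighborhoods and the constant function on $[b]^j$.
2. **Fine-tune.** Fit $\sigma_j\in\mathcal C(V_j)$ to the first $j$ coordinates of $p$ by smoothed maximum likelihood (Lemma 4.2).
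3. **Prune.** Of the exponentially many experts $c_x[\sigma_j]$, keep $\ell$, obtained from independent draws $x\sim\sigma_j$. They replace the list.

The output is $\sigma=\sigma_n$ and $V=V_n$.

### 3.3 Stage 2: Expert Pruning by Router Norm

A *relaxed MoE* is a PSD matrix $\Gamma$ indexed by $\Omega^m$, with trace one and range in the symmetric subspace of $V^{\otimes m}$. Its diagonal $\mu$ is the law of an exchangeable sequence $X^1,\dots,X^m\in\Omega$, whose members we call rows. The rows stand for $m$ samples from one hidden class. The random *expert at depth $t$* is
$$f_t=\text{the conditional law of }X^m\text{ given }X^1,\dots,X^t,\qquad 0\le t\le m-1.$$
The *change of router norm* at depth $t\le m-2$ is
$$\Delta_t=\mathbb E\,R(f_{t+1})-\mathbb E\,R(f_t).$$

For $S\subseteq[n]$, let $W_S$ be the permutation matrix that exchanges the coordinates in $S$ between two rows. The group average $\Pi=2^{-n}\sum_S W_S$ is an orthogonal projection. It fixes $\sqrt\nu\otimes\sqrt\nu$ for every product distribution $\nu$. With $\Pi$ acting on the first two rows, define
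$$J(\Gamma)=\underbrace{\sum_x\frac{(f_0-\sigma)^2}{f_0+\sigma}}_{\text{fit}}+\underbrace{\mathbb E\,N_M(f_{m-1})}_{\text{router norm }\Phi}+\underbrace{\operatorname{tr}\big(\Gamma(I-\Pi)\big)}_{\text{product defect}} .$$
The first term lies between $H^2(f_0,\sigma)$ and $2H^2(f_0,\sigma)$. The second stage has three steps.

1. Minimize $J$ to additive accuracy $\varepsilon^2$.
2. Estimate every $\Delta_t$ to within $\varepsilon^2$, and select the depth $t$ with the smallest estimate.
3. Draw $M$ independent copies $f^{(i)}$ of $f_t$, and draw $x^{(i)}\sim f^{(i)}$. Output
$$F=\frac1M\sum_{i=1}^M c_{x^{(i)}}[f^{(i)}].$$

## 4 Theoretical Guarantees of the Method

### 4.1 Key Theoretical Findings

**(I) Important experts survive pruning.** If a product distribution has noticeable affinity with the fitted density, then with high probability it has noticeable affinity with a retained expert.

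**(II) Post-pruning fine-tuning stops errors from accumulating.** Each pruning step weakens the affinity polynomially. The next fit restores it to a level that depends only on $k$ and $\varepsilon$, so nothing is lost over the $n$ rounds.

**(III) The router norm controls both the form and the number of experts.** At a depth where the norm changes little, the experts are nearly product distributions. A small norm allows all but $M$ of them to be discarded. In Chowdhury et al. (2024), a small change marks an expert as dispensable. Here it marks an expert as needing no further refinement.

### 4.2 The Analysis Setup

**The data model.** The learner receives independent samples from an arbitrary distribution $p$ on $\Omega$. Let $F^*=\sum_{s\le k}w_s\nu_s$ be a mixture of $k$ product distributions closest to $p$, and let $\mathrm{OPT}=H(p,F^*)$.

**Important experts.** A component $\nu_s$ is *important* if $A(p,\nu_s)\ge\tau$.

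**Computation.** Running time counts real arithmetic operations, with elementary functions and standard linear algebra available. It also bounds the number of samples. The letter $C$ denotes absolute constants. Every $V_j$ is spanned by at most
$$r=1+\ell\,(nb)^D=(nb)^{O(\log(k/\varepsilon))}$$
explicit product vectors.

### 4.3 Main Results

Three lemmas lead to Theorem 4.4, and three more lead to Theorem 4.8.

**Lemma 4.1 (A coarse expert suffices).** *Let $c,\nu$ be product distributions on $[b]^j$ whose marginals on the first $j-1$ coordinates have squared affinity at least $\theta$. Then $V(c)$ contains a unit vector $\psi$ with $\|\psi-\sqrt\nu\|_2\le\delta$.*

Thus an inverse-polynomial overlap is enough to represent $\nu$ accurately with logarithmic degree.

**Lemma 4.2 (Fine-tuning preserves important experts).** *Let $V$ contain the constants and be spanned by $r$ explicit product vectors. In time $\mathrm{poly}(r,n,b,1/\delta)$ one can compute a positive $\sigma\in\mathcal C(V)$ such that, with probability at least $1-1/(100n)$, every $g\in\mathcal C(V)$ satisfies*

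*(i) $A(\sigma,g)\ge A(p,g)^2/2$,*

*(ii) $H(p,\sigma)\le2H(p,g)+\sqrt\delta$.*

Part (i) holds even when most of $p$ lies outside the model. This is why corruptions and light components do no harm in the intermediate rounds.

**Lemma 4.3 (Pruning preserves important experts).** *For every distribution $f$ and every product distribution $\nu$,*
$$\mathbb E_{x\sim f}\,A(c_x[f],\nu)^2\ge A(f,\nu)^4 .$$

The bound does not depend on $n$ or $b$, and $f$ need not be a mixture of few products.

**Theorem 4.4 (Agnostic density estimation).** *Stage 1 runs in time $(nb)^{O(\log(k/\varepsilon))}$. With probability at least $0.98$,*
$$H(p,\sigma)\le2\,\mathrm{OPT}+\varepsilon .$$
*The density $\sigma$ can be evaluated, marginalized and sampled within the same time bound.*

The standard parity argument (Blum et al., 1994) shows that statistical queries cannot improve the dependence on $k$. For $|S|=\lfloor\log_2k\rfloor+1$, the uniform distribution on binary strings with even parity on $S$ is a mixture of at most $k$ subcubes. These distributions are pairwise at distance $H=1$. By Parseval's identity, a $[-1,1]$-valued query of tolerance $\eta$ separates at most $\eta^{-2}$ of them from the uniform distribution. Learning to error below $1/2$ therefore takes $\Omega\big(\eta^2\binom n{|S|}\big)$ queries.

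We next turn $\sigma$ into a small latent class model.

**Lemma 4.5 (A relaxed MoE with small router norm exists).** *If Stage 1 succeeds and some component is important, then $\min_\Gamma J(\Gamma)\le C(\mathrm{OPT}+\varepsilon)^2$. An $\varepsilon^2$-approximate minimizer can be found in time $\mathrm{poly}(r^m)$ with probability at least $0.99$.*

**Lemma 4.6 (A small change of router norm certifies a product).** *For every relaxed MoE and every $t\le m-2$, with $x\sim f_t$,*
$$\mathbb E\,H^2\big(f_t,c_x[f_t]\big)\le C\big(\Delta_t+J(\Gamma)+1/M\big).$$

The changes $\Delta_t$ sum to at most $2\ln M$. Hence a suitable depth exists within a number of rows that does not depend on $n$ or $b$.

**Lemma 4.7 (A small router norm permits pruning).** *For every $t$, the average $\bar f$ of $M$ independent copies of $f_t$ satisfies $\mathbb E\,H^2(\bar f,\sigma)\le C\,J(\Gamma)$.*

**Theorem 4.8 (Nearly proper agnostic learning).** *The two stages run in time $(nb)^{O(\varepsilon^{-2}\log^2(k/\varepsilon))}$ and output a uniform mixture $F$ of $\lceil k/\varepsilon^2\rceil$ product distributions. With probability at least $0.9$,*
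$$H(p,F)\le C\,(\mathrm{OPT}+\varepsilon).$$

The running time remains quasi-polynomial for $\varepsilon=1/\mathrm{polylog}(k)$, where the output has $k\cdot\mathrm{polylog}(k)$ components.

## 5 Conclusion

Mixtures of $k$ arbitrary product distributions can be learned agnostically with exponent $O(\log(k/\varepsilon))$. Pruning by router norm makes the hypothesis a mixture of $O(k/\varepsilon^2)$ products.

Several questions remain. Our sample bound is quasi-polynomial, and the exponent in Theorem 4.8 contains $1/\varepsilon^2$. For fixed $k$ and very small $\varepsilon$, the earlier algorithms are faster. Our agnostic guarantee is in Hellinger distance, so a corruption of size $\eta$ in total variation costs $O(\sqrt\eta)$. We also do not obtain exactly $k$ components.

## Appendix A. Preliminaries

**Hellinger distance.** $H$ is a metric on nonnegative functions, $H^2$ is jointly convex, and $H^2(u,v)\le\|u-v\|_1$. Pointwise, $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$. Passing to marginals does not decrease affinity.

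**Two cited results.**

*Fact 1 (Nemirovski et al., 2009).* Consider minimizing $\mathbb E_z h_z(\rho)$ over PSD matrices of trace one. Suppose each $h_z$ is convex, with a subgradient of Frobenius norm at most $B$ at every point. Then $T$ steps of averaged projected stochastic subgradient descent have expected suboptimality $O(B/\sqrt T)$. By Markov's inequality, $O(B^2/(\gamma\zeta)^2)$ steps give accuracy $\gamma$ with probability $1-\zeta$.

*Fact 2 (Harrow & Montanaro, 2013).* There is an absolute constant $C$ such that every unit vector $\psi\in(\mathbb C^b)^{\otimes n}$ satisfies
$$1-\max_{v}|\langle v,\psi\rangle|^2\le C\,\|(I-\Pi)(\psi\otimes\psi)\|_2^2,$$
where $v$ ranges over unit product vectors. The squared norm on the right is the rejection probability of their product test.

For $\psi=\sqrt f$, taking entrywise absolute values of $v$ cannot reduce the overlap. Since $H^2\le2(1-A^2)$, every distribution $f$ therefore has a product distribution $\nu$ with
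$$H^2(f,\nu)\le C\,\|(I-\Pi)(\sqrt f\otimes\sqrt f)\|_2^2. \tag{1}$$

**Computing with the models.** Let $d=\dim V\le r$, and let $\phi(x)\in\mathbb R^d$ list the values of an orthonormal basis of $V$. Such a basis is obtained from the Gram matrix of the spanning product vectors. By the spectral theorem,
$$\mathcal C(V)=\{x\mapsto\phi(x)^\top\rho\,\phi(x):\ \rho\succeq0,\ \operatorname{tr}\rho=1\}.$$
The distribution $\kappa(x)=\|\phi(x)\|^2/d$ belongs to $\mathcal C(V)$. It is positive because $V$ contains the constants. Every $g\in\mathcal C(V)$ satisfies $g\le d\kappa$.

A member of $\mathcal C(V)$ is an explicit linear combination of at most $r^2$ product functions. The diagonal $\mu$ of a relaxed MoE is a combination of at most $r^{2m}$. A product function can be summed over any set of coordinates factor by factor. All marginals and conditionals are therefore computable, and sampling proceeds one coordinate at a time. This takes time $\mathrm{poly}(r,n,b)$ and $\mathrm{poly}(r^m)$, respectively.

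## Appendix B. Proof of Lemma 4.1

Expand $\sqrt\nu$ in the basis $\bigotimes_i e_{i,\alpha_i}$. The squared coefficients form a product distribution on $\alpha$, under which $\Pr[\alpha_i=0]=a_i^2$ with $a_i=A(c_i,\nu_i)$. Let $Z$ count the nonzero indices. Since $2-s\le1/s$ for $s>0$,
$$\mathbb E\,2^Z=\prod_{i\le j}(2-a_i^2)\le2\prod_{i<j}a_i^{-2}\le\frac2\theta .$$
The squared distance from $\sqrt\nu$ to $V(c)$ is thus $\xi=\Pr[Z\ge D+1]\le2^{-D}/\theta\le\delta^2/2$. The normalized projection $\psi$ satisfies
$$\|\psi-\sqrt\nu\|_2^2=2-2\sqrt{1-\xi}\le2\xi\le\delta^2. \qquad\blacksquare$$

## Appendix C. Proof of Lemma 4.2

**The fit.** Put $\beta=\delta/4$, $B=d/\beta$ and $\mathcal C'=(1-\beta)\mathcal C(V)+\beta\kappa\subseteq\mathcal C(V)$. Maximize $\mathbb E_p\ln(\sigma/\kappa)$ over $\sigma\in\mathcal C'$. The integrand is concave in $\rho$, and its gradient $(1-\beta)\phi\phi^\top/\sigma$ has norm at most $B$. Fact 1 gives a $\beta^2/(4B^2)$-optimal $\sigma$ with the stated time and probability.

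Suppose some $g'\in\mathcal C'$ has $\mathbb E_p[g'/\sigma]>1+\beta$. Replace $\sigma$ by $(1-s)\sigma+sg'$ with $s=\beta/(2B^2)$. We have $|g'/\sigma-1|\le B$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The objective therefore rises by more than $s\beta-s^2B^2=\beta^2/(4B^2)$, a contradiction.

Taking $g'=(1-\beta)g+\beta\kappa$ now gives, for every $g\in\mathcal C(V)$,
$$\sum_x\frac{pg}{\sigma}\le\frac{1+\beta}{1-\beta}\le1+\delta. \tag{2}$$

**Part (i).** Write $\sqrt{pg}=(pg/\sigma)^{1/4}(\sigma g)^{1/4}p^{1/4}$. Hölder's inequality with exponents $4,2,4$ and (2) give
$$A(p,g)\le(1+\delta)^{1/4}A(\sigma,g)^{1/2}.$$
Squaring proves (i).

**Part (ii).** Let $u=\sqrt{pg}$. By (2),
$$H^2(u,\sigma)\le\sum_x\frac{(u-\sigma)^2}{\sigma}=\sum_x\frac{pg}\sigma-2A(p,g)+1\le\delta+H^2(p,g).$$
Pointwise, $u$ lies between $p$ and $g$, so $H(p,u)\le H(p,g)$. The triangle inequality proves (ii). $\blacksquare$

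## Appendix D. Proof of Lemma 4.3

Let $a_j(x_{<j})=A\big(f(\cdot\mid x_{<j}),\nu_j\big)$ and $a(x)=\prod_ja_j(x_{<j})=A(c_x[f],\nu)$. All sums below run over $x$ with $f(x)\nu(x)>0$, where $a(x)>0$. We have
$$\sum_x\frac{\sqrt{f(x)\nu(x)}}{a(x)}=\sum_x\prod_j\frac{\sqrt{f(x_j\mid x_{<j})\,\nu_j(x_j)}}{a_j(x_{<j})}\le1,$$
because the $j$-th factor sums to one over $x_j$. Two applications of Cauchy–Schwarz give
$$A(f,\nu)^2\le\Big(\sum_x\frac{\sqrt{f\nu}}a\Big)\Big(\sum_x\sqrt{f\nu}\;a\Big)\le\Big(\sum_xf\,a^2\Big)^{1/2}.$$
Squaring completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 4.4

Write $p_{\le j}$ and $\nu_{\le j}$ for marginals on the first $j$ coordinates. We prove the following invariant.

> After round $j$, for each important $\nu$, the list contains some $c$ with $A(c,\nu_{\le j})^2\ge\theta$.

It holds for $j=0$. Assume it for $j-1$, and fix an important $\nu$. Lemma 4.1 gives a unit vector $\psi\in V_j$ within $\delta$ of $\sqrt{\nu_{\le j}}$. Then $g=\psi^2\in\mathcal C(V_j)$ satisfies $H(g,\nu_{\le j})\le\delta$.

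Since $A(p_{\le j},\nu_{\le j})\ge\tau$, we have $A(p_{\le j},g)\ge\tau-\delta\ge\tau/2$. Lemma 4.2(i), applied to $p_{\le j}$, yields
$$A(\sigma_j,\nu_{\le j})\ge A(\sigma_j,g)-\delta\ge\tau^2/8-\delta=\delta .$$
By Lemma 4.3, the $[0,1]$-valued variable $A(c_x[\sigma_j],\nu_{\le j})^2$ has mean at least $2\theta$. It is therefore at least $\theta$ with probability at least $\theta$. All $\ell$ draws fail with probability at most $1/(100kn)$.

A union bound over components, rounds and fits leaves success probability at least $0.98$. This is the event that Stage 1 succeeds.

By subadditivity of the square root,
$$A(p,F^*)\le A\Big(p,\sum_{s\text{ important}}w_s\nu_s\Big)+k\tau. \tag{3}$$
We may assume that all $w_s$ are positive. If no component is important, (3) gives $\mathrm{OPT}\ge1$, and the theorem holds because $H\le\sqrt2$.

Otherwise let $F'=\sum_sw'_s\nu_s$ be the renormalized important part of $F^*$. Renormalizing increases affinity, so (3) gives
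$$H^2(p,F')\le\mathrm{OPT}^2+2k\tau=\mathrm{OPT}^2+\varepsilon^2/16 .$$
Let $\psi_s\in V$ be the vectors from round $n$, and put
$$g_s=\psi_s^2,\qquad g=\sum_sw'_sg_s\in\mathcal C(V). \tag{4}$$
Joint convexity gives $H(g,F')\le\delta$, so $H(p,g)\le\mathrm{OPT}+\varepsilon/4+\delta$. By Lemma 4.2(ii),
$$H(p,\sigma)\le2\,\mathrm{OPT}+\varepsilon/2+2\delta+\sqrt\delta\le2\,\mathrm{OPT}+\varepsilon .$$
Each round takes time $\mathrm{poly}(r,n,b,1/\delta)=(nb)^{O(\log(k/\varepsilon))}$. $\blacksquare$

## Appendix F. Proof of Lemma 4.5

**The value.** Use (4), and note that $H(g,\sigma)\le3\,\mathrm{OPT}+2\varepsilon$. Take
$$\Gamma^*=\sum_sw'_s\,\psi_s^{\otimes m}(\psi_s^{\otimes m})^\top .$$
Its diagonal is $\sum_sw'_sg_s^{\otimes m}$. Thus $f_0=g$, and the fit term is at most $2H^2(g,\sigma)$.

The projection $\Pi$ fixes $\sqrt{\nu_s}\otimes\sqrt{\nu_s}$, which is within $2\delta$ of $\psi_s\otimes\psi_s$. The product defect is therefore at most $4\delta^2$.

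The expert $f_{m-1}$ is a posterior average of the $g_s$, so Jensen's inequality gives
$$\Phi\le\sum_x\sum_s\frac{w'_sg_s^2}{g_s+M\sigma}.$$
We bound the inner sum in two cases.

- Where $g\le4\sigma$, we have $w'_sg_s\le4\sigma$, so it is at most $(4/M)\sum_sg_s$.
- Where $g>4\sigma$, it is at most $g\le4(\sqrt g-\sqrt\sigma)^2$.

Hence $\Phi\le4k/M+4H^2(g,\sigma)$, and
$$J(\Gamma^*)\le6(3\,\mathrm{OPT}+2\varepsilon)^2+4\varepsilon^2+4\delta^2 .$$

**The optimization.** Let $h(u,v)=u^2/(u+v)$ for $u,v\ge0$, with $h(0,0)=0$. This function is convex and positively homogeneous, with partial derivatives in $[-1,1]$ and subgradient $0$ at the origin. Writing $y$ for the first $m-1$ rows,
$$\Phi=\sum_{y,x}h\big(\mu(y,x),M\sigma(x)\mu(y)\big)=\mathbb E_{(y,x)\sim\kappa^{\otimes m}}\,h\Big(\frac{\mu(y,x)}{\kappa^{\otimes m}(y,x)},\frac{M\sigma(x)\mu(y)}{\kappa^{\otimes m}(y,x)}\Big).$$
Both arguments are linear in $\Gamma$. Since $\|\phi\|^2=d\kappa$ and $\sigma\le d\kappa$, their coefficient matrices have Frobenius norm at most $Md^{m+1}$.

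The fit term is likewise an expectation over $x\sim\kappa$. Its integrand $(u-v)^2/(u+v)$ is convex, with derivative in $u$ between $-3$ and $1$, and is evaluated at $u=f_0(x)/\kappa(x)$ and $v=\sigma(x)/\kappa(x)$. Here $u$ is linear in $\Gamma$, with coefficient norm at most $d^m$.

The product defect is linear, with coefficient norm at most $d^m$. It can be computed exactly, because $\Pi$ factorizes over the $n$ coordinates and $V$ is spanned by product vectors.

Fact 1, applied in an orthonormal basis of the symmetric subspace, gives the stated running time. $\blacksquare$

## Appendix G. Proof of Lemma 4.6

The sequence $(f_t)$ is a martingale and $N_M$ is convex. Hence, for every $t$,
$$\mathbb E\,N_M(f_t)\le\Phi,\qquad \mathbb E\sum_xf_t\,\mathbf 1\{f_t>M\sigma\}\le2\Phi. \tag{5}$$

**Step 1: the norm change bounds the movement of the expert.** Write
$$R(f)=\sum_x\sigma\,U(f/\sigma),\qquad U(s)=\int_{1/M}^M\frac{s^2}{s+a}\,\frac{da}a .$$
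For $s\in[1/M,M]$, the range of integration contains $[s/2,s]$ or $[s,2s]$. In either case,
$$U''(s)=\int_{1/M}^M\frac{2a}{(s+a)^3}\,da\ge\frac1{16s}.$$
Let $\bar s$ denote $s$ clipped to $[1/M,M]$. Restricting the integral remainder in Taylor's formula to this interval gives, for all $s,s'\ge0$,
$$U(s')-U(s)-U'(s)(s'-s)\ge\frac1{16}\Big(\bar s'\ln\frac{\bar s'}{\bar s}-\bar s'+\bar s\Big)\ge\frac1{16}\big(\sqrt{\bar s'}-\sqrt{\bar s}\big)^2 .$$
Substitute $s=f_t(x)/\sigma(x)$ and $s'=f_{t+1}(x)/\sigma(x)$. Multiply by $\sigma(x)$, sum over $x$ and take expectations. The linear term vanishes by the martingale property, so the left side becomes $\Delta_t$.

Clipping costs $(\sqrt s-\sqrt{\bar s})^2\le1/M+s\mathbf 1\{s>M\}$. With (5), we obtain
$$\mathbb E\,H^2(f_{t+1},f_t)\le48\Delta_t+6/M+12\Phi. \tag{6}$$

**Step 2: two further rows are nearly independent.** Let $y=(X^1,\dots,X^t)$, and let $\mu_y$ be the joint law of $(X^{t+1},X^m)$ given $y$. By exchangeability, $X^{t+1}$ has conditional law $f_t$. Given also $X^{t+1}$, the row $X^m$ has law $f_{t+1}$. Therefore
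$$\mathbb E\,H^2(\mu_y,f_t\otimes f_t)=\mathbb E\,H^2(f_{t+1},f_t). \tag{7}$$

**Step 3: the expert is close to a product.** Take the principal submatrix of $\Gamma$ whose first $t$ rows equal $y$. Trace out rows $t+2,\dots,m-1$ and divide by $\mu(y)$. The result $\Gamma_y$ is PSD, is indexed by $\Omega^2$, and has diagonal $\mu_y$.

The average of $\Gamma_y$ over $y$ is the partial trace of $\Gamma$ onto two rows. By symmetry, $\mathbb E[1-\operatorname{tr}(\Gamma_y\Pi)]$ equals the product defect.

Positive semidefiniteness gives $\Gamma_y(z,z')\le\sqrt{\mu_y(z)\mu_y(z')}$. The entries of $\Pi$ are nonnegative, so $\operatorname{tr}(\Gamma_y\Pi)\le\langle\sqrt{\mu_y},\Pi\sqrt{\mu_y}\rangle$. Equivalently,
$$\|(I-\Pi)\sqrt{\mu_y}\|_2^2\le1-\operatorname{tr}(\Gamma_y\Pi).$$
The triangle inequality now gives
$$\|(I-\Pi)(\sqrt{f_t}\otimes\sqrt{f_t})\|_2^2\le2H^2(\mu_y,f_t\otimes f_t)+2\big(1-\operatorname{tr}(\Gamma_y\Pi)\big).$$
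By (1), (6) and (7), there are product distributions $\nu_y$ with
$$\mathbb E\,H^2(f_t,\nu_y)\le C\big(\Delta_t+J(\Gamma)+1/M\big). \tag{8}$$

**Step 4: the algorithm finds such a product.** Fix $y$. Lemma 4.3 gives
$$\mathbb E_{x\sim f_t}H^2(c_x[f_t],\nu_y)\le2\,\mathbb E_x\big[1-A(c_x[f_t],\nu_y)^2\big]\le2\big(1-A(f_t,\nu_y)^4\big)\le4H^2(f_t,\nu_y).$$
Thus $\mathbb E_xH^2(f_t,c_x[f_t])\le10H^2(f_t,\nu_y)$, and (8) completes the proof. $\blacksquare$

## Appendix H. Proof of Lemma 4.7

Let $f'=f_t\mathbf 1\{f_t\le M\sigma\}$ and $v=\mathbb Ef'$. Let $\bar f'$ be the average of the $M$ truncated copies. Since $\mathbb Ef_t=f_0$, (5) gives
$$\mathbb E\,H^2(\bar f,\bar f')\le2\Phi,\qquad H^2(v,f_0)\le2\Phi,\qquad\sum_x\frac{\mathbb E\,f'^2}{M\sigma}\le2\Phi .$$
In particular, $H^2(v,\sigma)\le4\Phi+2H^2(f_0,\sigma)$.

We bound $\mathbb E(\sqrt{\bar f'}-\sqrt v)^2$ pointwise.

- Where $v\ge\sigma/4$, it is at most $\operatorname{Var}(\bar f')/v\le4\,\mathbb Ef'^2/(M\sigma)$.
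- Where $v<\sigma/4$, it is at most $2v\le2(\sqrt\sigma-\sqrt v)^2$.

Summing gives $\mathbb E\,H^2(\bar f',v)\le8\Phi+2H^2(v,\sigma)$. The triangle inequality along $\bar f,\bar f',v,\sigma$ yields
$$\mathbb E\,H^2(\bar f,\sigma)\le66\,\Phi+18\,H^2(f_0,\sigma)\le66\,J(\Gamma). \qquad\blacksquare$$

## Appendix I. Proof of Theorem 4.8

If no component is important, then $\mathrm{OPT}\ge1$ and the error bound is immediate. Otherwise, condition on the success of Stage 1 and of the optimization in Lemma 4.5. Then $J(\Gamma)\le C(\mathrm{OPT}+\varepsilon)^2$.

The norm changes telescope, so
$$\min_t\Delta_t\le\frac{2\ln M}{m-1}\le2\varepsilon^2 .$$
Moreover, $R(f)=\mathbb E_{x\sim f}\int_{1/M}^MG_a(x)\,da/a$ is the mean of a computable variable in $[0,2\ln M]$. By Hoeffding's inequality, $\mathrm{poly}(m)$ draws from $\mu$ estimate all $\Delta_t$ to within $\varepsilon^2$ with probability at least $0.99$. The selected depth then has $\Delta_t\le4\varepsilon^2$.

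Let $\bar f=\frac1M\sum_if^{(i)}$. Joint convexity and Lemmas 4.6 and 4.7 give
$$\mathbb E\,H^2(F,\sigma)\le2\,\mathbb E\,H^2\big(c_x[f_t],f_t\big)+2\,\mathbb E\,H^2(\bar f,\sigma)\le C(\mathrm{OPT}+\varepsilon)^2 .$$
By Markov's inequality, $H(F,\sigma)\le C(\mathrm{OPT}+\varepsilon)$ with probability at least $0.95$. Theorem 4.4 and the triangle inequality give the error bound. The total failure probability is at most $0.02+0.01+0.01+0.05<0.1$.

The running time is $\mathrm{poly}(r^m)=(nb)^{O(\varepsilon^{-2}\log^2(k/\varepsilon))}$. $\blacksquare$
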